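# Spurious sharp minima of robust phase retrieval are asymptotically certain in dimension three and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust phase retrieval has a benign population landscape. Wang, Díaz, and Jiang recently showed that, with $n$ Gaussian measurements in a fixed dimension $d\ge4$, its empirical objective nevertheless has $\Omega(n^{d/2-1})$ sharp spurious local minima on average, and has at least one with asymptotic probability at least $0.136$. We determine the limit law of the number of these minima for every $d\ge2$. Its mean is asymptotic to $c_dn^{d/2-1}$, with $c_d$ explicit. For $d\ge3$, the normalized count converges to the local time at zero of a Gaussian gradient field, and we prove that this local time is almost surely positive. Hence the probability of a spurious minimum tends to one. For $d=2$, the number of antipodal pairs of minima is asymptotically geometric, and the probability tends to $0.163\ldots$.

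## 1 Introduction

A nonconvex objective is called benign when its only critical points are global minimizers and strict saddles. The property matters because many first-order methods avoid such saddles, even on weakly convex nonsmooth problems [5]. For an average of smooth random losses, it can often be deduced from the same property of the expected loss [13].

Wang, Díaz, and Jiang [17] discovered that this deduction fails without smoothness. Their example is robust phase retrieval. Given a unit vector $x^\star\in\mathbb R^d$ and independent $a_1,\dots,a_n\sim N(0,I_d)$, set
$$F_n(x)=\frac1n\sum_{i=1}^n\bigl|\langle a_i,x\rangle^2-\langle a_i,x^\star\rangle^2\bigr|\qquad\text{and}\qquad F(x)=\mathbb EF_n(x).$$
The function $F$ is benign. Apart from $\pm x^\star$ and $0$, its critical points form a sphere $\mathcal S$ of strict saddles, orthogonal to $x^\star$ and of radius $\tau\approx0.4416$ [6, 17]. Let $M_{d,n}$ be the number of sharp local minimizers of $F_n$ that are not global. The main theorem of [17] states that, for fixed $d\ge4$,
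$$\liminf_{n\to\infty}n^{1-d/2}\,\mathbb EM_{d,n}>0\qquad\text{and}\qquad\liminf_{n\to\infty}\mathbb P(M_{d,n}>0)\ge0.136. \tag{1.1}$$
These bounds are compatible with most instances being benign, which leaves a basic question open:

> *Are spurious minima an occasional feature of the empirical landscape, or an inevitable one?*

**Empirical landscape.** We show that they are inevitable exactly when $d\ge3$. Our results, all for $n\to\infty$, are the following.

1. (**Expected number**) For every $d\ge2$, we have $\mathbb EM_{d,n}\sim c_dn^{d/2-1}$, with $c_d$ in closed form.
2. (**Limit law and probability**) For every $d\ge3$, the ratio $M_{d,n}/\mathbb EM_{d,n}$ converges in law to an almost surely positive variable $W_d$. In particular, $\mathbb P(M_{d,n}>0)\to1$. The variable $W_d$ is not constant, and it becomes lognormal as $d$ grows.
3. (**The planar case**) The variable $M_{2,n}/2$ is asymptotically geometric, and $\mathbb P(M_{2,n}>0)\to\tau^2/(1+\tau^2)$.

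**Intuition.** Since $F$ is constant on $\mathcal S$, the gradient of $F_n$ along $\mathcal S$ is pure noise. After rescaling, it approaches a Gaussian vector field $H$ that is as rough as Brownian motion. The kinks of $F_n$ can hold a minimizer wherever the gradient is of order $1/n$. Spurious minimizers therefore measure the zero set of $H$, much as the zeros of a random walk measure Brownian local time. This zero set is never empty, because $H$ is a gradient on a compact manifold.

**Outline.** Section 2 fixes notation and recalls two facts from [17]. Section 3 states the results, Section 4 explains the arguments, and Section 5 lists what remains open. The appendices contain the proofs.

### Related work

**Robust phase retrieval.** The closest work is [17], which obtains (1.1) by applying the Paley–Zygmund inequality to a subfamily of the minimizers. We borrow its combination of the Kac–Rice formula with a local limit theorem, its Hermite computation of the limiting covariance, and its way of bounding two-point probabilities by splitting the sample in half.

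**Counting critical points.** Kac–Rice calculations give exponential growth rates for smooth empirical risks in high dimension [11, 12, 14]. For smooth spherical spin glasses, first and second moments were studied in [1, 16]. Our limiting field is the gradient of a spherical spin glass that is not twice differentiable. An early limit law for a number of spurious optima is Reeds's Poisson law for the Cauchy likelihood [15].

**Local times.** The $L^2$ construction of Gaussian local times is classical [8]. Our positivity proof uses independent frequency blocks to find scales of small oscillation, an idea due to Talagrand and developed in [4]. The lognormal limit uses the small subgraph conditioning method of Robinson and Wormald, in the form given by Janson [9].

## 2 Preliminaries

**Basic notation.** Write $e=x^\star$ and $m=d-2$. Unless stated otherwise, $d\ge2$ is fixed, $n$ is large, and $c,C>0$ depend only on $d$. Let $\mathbb S$ be the unit sphere of $e^\perp$, with area $|\mathbb S|=2\pi^{(d-1)/2}/\Gamma(\frac{d-1}2)$ and uniform probability measure $du$. Let $P_u$ be the projection onto $\{e,u\}^\perp$ and $\varphi_\Sigma$ the density of $N(0,\Sigma)$. Define $\tau,\beta,\kappa$ by
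$$\arctan\tau+\frac{\tau}{1+\tau^2}=\frac\pi4,\qquad\beta=\frac{4\tau}{\pi(1+\tau^2)},\qquad\kappa=\frac{2\beta}{1+\tau^2}.$$

**Sharp minimizers.** A point $x$ is a sharp local minimizer if $F_n(y)-F_n(x)$ is at least a positive multiple of $\|y-x\|$ for $y$ near $x$. Set
$$s_x(a)=\operatorname{sign}\bigl(\langle a,x\rangle^2-\langle a,e\rangle^2\bigr),\qquad Z_x(a)=s_x(a)\langle a,x\rangle a,\qquad S_N(x)=\sum_{i\le N}Z_x(a_i).$$
We omit the argument $a$ when it is a standard Gaussian vector. For $x\neq\pm e$, the mean $\mu(x)=\mathbb EZ_x$ equals $\frac12\nabla F(x)$. A row $a$ is *active* at $x$ if $s_x(a)=0$. For a matrix $B$ with rows $b_1,\dots,b_d$, define the parallelepiped $\Pi(B)=\sum_i(-1,1)\langle b_i,e\rangle b_i$, and write $|\Pi(B)|$ for its volume.

**Fact 2.1** ([17, Proposition 3.1 and its proof]). *The function $F+\|\cdot\|^2$ is convex, $F$ is $C^2$ off $\{\pm e\}$, and $F\ge\frac2\pi\operatorname{dist}(\cdot,\{\pm e\})$. The critical points of $F$ are $0$, $\pm e$, and the points of $\mathcal S=\tau\mathbb S$. Moreover, $\nabla^2F(0)=-2I$ and $\nabla^2F(\tau u)=2\kappa(uu^\top-ee^\top)$.*

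**Fact 2.2** ([17, Lemma 4.1]). *Let $n\ge2d$. Almost surely, each $x\ne\pm e$ has at most $d$ active rows. Such a point is a sharp local minimizer if and only if it has exactly $d$ active rows, forming a matrix $B$, and the sum of $Z_x(a_i)$ over the other rows lies in $\Pi(B)$.*

These minimizers are all spurious, since $F_n(x)>0$.

**Tube coordinates.** A point near $\mathcal S$ can be written uniquely as $x=z_1e+(\tau+z_2)u$ with $u\in\mathbb S$ and $z\in\mathbb R^2$ small. We denote its coordinates by $u_x$ and $z_x$, so that
$$\|x-y\|^2=\|z_x-z_y\|^2+(\tau+z_{x,2})(\tau+z_{y,2})\|u_x-u_y\|^2. \tag{2.1}$$
We fix the tube $\mathcal U=\{\|z_x\|\le r_0\}$, where $r_0\le\tau/2$ is small enough for Lemma D.3 below.

## 3 The number of spurious sharp minima

### 3.1 The limiting field

Let $d\ge3$. Put $\psi_b(s)=s\operatorname{sign}(\tau^2s^2-b^2)$, and let $h_k$ be the orthonormal Hermite polynomials. With $b,X$ independent standard normal variables, define
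$$w_p=\mathbb E_b\Bigl[\bigl(\mathbb E_X\,\psi_b(X)h_{p-1}(X)\bigr)^2\Bigr],\qquad p=2,4,6,\dots$$
These weights sum to one by Parseval's identity, and $w_2\approx0.6001$ [17, Appendix C.5]. Let $G_p$ be independent centered Gaussian polynomials on $\mathbb S$ with $\mathbb EG_p(u)G_p(v)=\langle u,v\rangle^p/p$. Using spherical gradients, set
$$H=\sum_p\sqrt{w_p}\,\nabla G_p,\qquad g_\varepsilon(h)=\varepsilon^{-m}e^{-\|h\|^2/2\varepsilon^2},\qquad W^\varepsilon=\int_{\mathbb S}g_\varepsilon(H(u))\,du.$$
The following proposition, proved in Appendix A, constructs the normalized local time of $H$ at zero.

**Proposition 3.1.** *For every $d\ge3$, the field $H$ has a continuous version, and the following hold.*

1. (**Existence**) *As $\varepsilon\to0$, $W^\varepsilon$ converges in $L^2$ to a variable $W_d$ with mean one and positive variance.*
2. (**Positivity**) *Almost surely, $W_d>0$.*
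3. (**Large dimension**) *As $d\to\infty$, $\log W_d$ converges in law to $N(-\gamma/2,\gamma)$, where $\gamma=-\log(1-w_2^2)\approx0.446$.*

### 3.2 Empirical landscape

Our main result is proved in Appendix B.

**Theorem 3.2 (Limit law of the number of spurious minima).** *Define*
$$c_d=\frac{2\sqrt\pi\,\tau^2}{\Gamma(\frac{d-1}2)}\Bigl(\frac{\beta^2}2\Bigr)^{d/2-1}.$$
*The following hold as $n\to\infty$.*

1. (**Exact first moment**) *For every $d\ge2$, $\;\mathbb EM_{d,n}\sim c_dn^{d/2-1}$.*
2. (**Limit law**) *For every $d\ge3$, $\;M_{d,n}/(c_dn^{d/2-1})$ converges in law to $W_d$.*
3. (**Probability one**) *For every $d\ge3$,*
$$\mathbb P(F_n\text{ has a sharp spurious local minimum})\to1.$$

For instance, $c_2\approx0.390$, $c_3\approx0.230$, and $c_4\approx0.086$. The next result, proved in Appendix C, shows that the condition $d\ge3$ cannot be removed.

**Theorem 3.3 (The planar case).** *Let $\theta=\tau^2/(1+\tau^2)\approx0.163$. For every integer $k\ge0$,*
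$$\lim_{n\to\infty}\mathbb P(M_{2,n}=2k)=(1-\theta)\theta^k.$$

## 4 Proof strategy

Since $W_d$ is not constant, the second moment of $M_{d,n}$ exceeds the square of the first by a constant factor. A comparison of these two moments therefore cannot give probability one. We instead identify the limit and study it directly.

**Counting every minimizer.** We apply the Kac–Rice formula to all sign patterns at once, without restricting the active rows. The integral over these rows then collapses to one determinant, which gives $c_d$. A single two-point estimate, Lemma D.4, controls all pairs of minimizers.

**Identifying the limit.** We compare the normalized count in $L^2$ with an empirical version of $W^\varepsilon$. Their two second moments and their mixed moment are governed by the same integral, at three parameter values that merge as $\varepsilon\to0$.

**Positivity.** We reveal $H$ one block of frequencies at a time. Since $H$ has a zero, at infinitely many stages there is a cap on which the revealed part is no larger than the typical size of the hidden part. At each such stage, $W_d>0$ has conditional probability bounded below. Lévy's zero–one law then forces $W_d>0$.

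**The planar case.** Seen from one minimizer at scale $1/n$, the kinks form two Poisson families of parallel lines. The other minimizers correspond to zeros of a process with linear drift and exponential jumps, and these zeros can be counted exactly.

## 5 Conclusion and limitations

For every fixed dimension, we have found the asymptotic mean, the limit law, and the limiting probability of existence of sharp spurious minima. Beyond the plane, a benign empirical landscape has vanishing probability. Our arguments give no rate of convergence. The lognormal law describes the iterated limit in which $n\to\infty$ first, and we make no claim about joint limits. We also do not address whether these minima affect any particular algorithm.

---

Appendices A, B, and C prove Proposition 3.1, Theorem 3.2, and Theorem 3.3. Appendix D contains the supporting tools and does not depend on the other three.

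## A Proof of Proposition 3.1

### A.1 Covariances

Let $u\ne\pm v$ and $\rho=\langle u,v\rangle$. Differentiating $\rho^p/p$ gives
$$\mathbb E\,\nabla G_p(u)\nabla G_p(v)^\top=P_u\bigl(\rho^{p-1}I+(p-1)\rho^{p-2}vu^\top\bigr)P_v.$$
Choose tangent bases at $u$ and $v$ whose first vectors follow the great circle from $u$ through $v$ and whose other vectors coincide. In these bases the matrix is $\operatorname{diag}(r_p,q_p,\dots,q_p)$, where
$$q_p=\rho^{p-1}\qquad\text{and}\qquad r_p=p\rho^p-(p-1)\rho^{p-2}.$$
Each $\nabla G_p(u)$ is standard Gaussian in the tangent space. Put $q=\sum w_pq_p$, $r=\sum w_pr_p$, and $\vartheta(k)=\sum_{p>k}w_p$. Let $H_{>k}$ be the part of $H$ with $p>k$.

**Lemma A.1.** *The following hold for all $k\ge0$.*

*(i) $\vartheta(k)\asymp(1+k)^{-1/2}$.*

*(ii) If $\rho\ge0$ and $\delta=\|u-v\|$, then $\det\operatorname{Cov}(H_{>k}(u),H_{>k}(v))\ge c\,[\vartheta(k)\,\vartheta(k\vee\delta^{-2})]^m$.*

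*(iii) The centered field $u\mapsto\tau^{-1}P_uZ_{\tau u}$ has the same covariance as $H$.*

*Proof.* (i) Let $X,X',b$ be independent standard normal variables with distribution function $\Phi$, and let $Y=X\cos\phi+X'\sin\phi$. Mehler's formula gives $q(\cos\phi)=\mathbb E\psi_b(X)\psi_b(Y)$. Integrating out $b$,
$$1-q(\cos\phi)=1-\cos\phi+4\,\mathbb E\bigl[XY\,\bigl|\Phi(\tau|X|)-\Phi(\tau|Y|)\bigr|\bigr].$$
By dominated convergence, this is asymptotic to $4\tau\phi\,\mathbb E[X^2\Phi'(\tau X)|X'|]$ as $\phi\downarrow0$. Hence
$$\sum_{k\ge0}\vartheta(k+1)\rho^k=\frac{1-q(\rho)}{1-\rho}\sim C(1-\rho)^{-1/2}\qquad\text{as }\rho\uparrow1.$$
The coefficients are monotone, so Karamata's Tauberian theorem [7, XIII.5] gives (i).

(ii) The eigenvalues are $\sum_{p>k}w_p(1\pm r_p)$ and, with multiplicity $m-1$, $\sum_{p>k}w_p(1\pm q_p)$. All summands are nonnegative. For $p>\delta^{-2}$, we have $r_p\le q_p\le e^{-(p-1)\delta^2/2}\le e^{-1/4}$. So the $m$ eigenvalues with a minus sign are at least $c\,\vartheta(k\vee\delta^{-2})$.

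The function $-r_p$ is largest at $\rho^2=(1-\frac1p)(1-\frac2p)\le e^{-3/p}$. For $p\geq6$, its value there is at most $2\exp(-\frac32+\frac3p)<\frac34$. Since also $q_p\ge0$, the other $m$ eigenvalues are at least $\vartheta(k\vee4)/4\ge c\,\vartheta(k)$.

(iii) This field is the spherical gradient of $\ell_u=|\tau^2\langle a,u\rangle^2-\langle a,e\rangle^2|/(2\tau^2)$. As a function of $\langle a,u\rangle$, $\ell_u$ has derivative $\psi_{\langle a,e\rangle}$. Since $h_p'=\sqrt p\,h_{p-1}$, Mehler's formula gives $\mathbb E\ell_u\ell_v=\text{const}+\sum w_p\rho^p/p$. Differentiating in $u$ and $v$ proves the claim. ∎

### A.2 Continuity and existence

Extend each $G_p$ to $e^\perp\setminus\{0\}$ as a homogeneous function of degree zero. Its covariance becomes $f(x,y)^p/p$, where $f(x,y)=\langle x,y\rangle/(\|x\|\|y\|)$. On the diagonal, $f=1$ and $\nabla f=0$. By Faà di Bruno's formula, derivatives of $f^p$ of order $2l$ are $O(p^l)$ there. So derivatives of $G_p$ of order $l$ have variance $O(p^{l-1})$ on $\{\frac12\le\|x\|\le\frac32\}$.

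For $j\ge1$, let $H_j$ be the part of $H$ with $16^{j-1}<p\le16^j$. By Lemma A.1(i), its derivatives of order $l$ have standard deviation $O(2^{-j}4^{jl})$. Define
$$X_j(u)=\sup_{\|x-u\|\le4^{-j}}\bigl(2^j\|H_j(x)\|+2^{-j}\|\nabla H_j(x)\|\bigr),$$
and let $\tilde X_j(u)$ be the same supremum over the ball of twice the radius.

Rescale that ball to unit size. Sobolev's inequality bounds $\tilde X_j(u)$ by a constant times an average of absolute values of centered Gaussian variables with bounded variance. Jensen's inequality then gives $\mathbb E\exp\tilde X_j(u)\le C$. The blocks are independent, so
$$\mathbb P\Bigl(\sum_{j\le J}\tilde X_j(u)>KJ\Bigr)\le(Ce^{-K})^J.$$
Take a union bound over a $4^{-J}$-net of $\mathbb S$, which needs $O(4^{Jm})$ points. For a large constant $K$, the Borel–Cantelli lemma shows that, almost surely,
$$\sup_{u\in\mathbb S}\ \sum_{j\le J}X_j(u)\le KJ\qquad\text{for all large }J. \tag{A.1}$$
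In particular, $\sum_jH_j$ converges uniformly on $\mathbb S$, so $H$ is continuous. Each partial sum is the gradient of a smooth function on $\mathbb S$ and therefore has a zero. By compactness, $H$ has a zero too.

For $\lambda\ge1$, define
$$\Gamma_\lambda(u,v)=(\lambda-r^2)^{-1/2}(\lambda-q^2)^{-(m-1)/2}\qquad\text{and}\qquad\mathcal J(\lambda)=\iint\Gamma_\lambda\,du\,dv.$$
The function $\Gamma_1=\det\operatorname{Cov}(H(u),H(v))^{-1/2}$ is even in $\rho$. By Lemma A.1, it is at most $C\delta^{-m/2}$ when $\rho\ge0$. Hence $\mathcal J(1)<\infty$, and $\mathcal J(\lambda)\to\mathcal J(1)$ as $\lambda\downarrow1$.

Gaussian integration gives
$$\mathbb EW^\varepsilon=(1+\varepsilon^2)^{-m/2}\qquad\text{and}\qquad\mathbb E[W^\varepsilon W^{\eta}]=\mathcal J\bigl((1+\varepsilon^2)(1+\eta^2)\bigr).$$
So $W^\varepsilon$ is Cauchy in $L^2$. Its limit satisfies $\mathbb EW_d=1$ and $\mathbb EW_d^2=\mathcal J(1)>1$. This proves part 1.

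### A.3 Positivity

Let $\mathcal F_j=\sigma(G_p:p\le16^j)$ and $\bar H_j=H_1+\dots+H_j$. Let $\mathcal E_j\in\mathcal F_j$ be the event that $\|\bar H_j\|\le7K2^{-j}$ on some cap of radius $4^{-j}$.

**Step 1: Almost surely, $\mathcal E_j$ occurs infinitely often.** Let $u_0$ be a zero of $H$ and write $X_i=X_i(u_0)$. For $\|u-u_0\|\le4^{-j}$,
$$\|\bar H_j(u)\|=\|\bar H_j(u)-H(u_0)\|\le4^{-j}\sum_{i\le j}2^iX_i+\sum_{i>j}2^{-i}X_i=2^{-j}Y_j,$$
where $Y_j=\sum_i2^{-|i-j|}X_i$. The bound (A.1) is uniform in $u$, so it applies at the random point $u_0$. For large $J$,
$$\sum_{j\le J}Y_j\le3\sum_{i\le J}X_i+\sum_{i>J}2^{J+1-i}Ki\le6KJ.$$
Thus $Y_j\le7K$ for infinitely many $j$.

**Step 2: A conditional lower bound.** Condition on $\mathcal F_j$, suppose that $\mathcal E_j$ holds, and let $Q$ be a cap as in its definition. The field $H-\bar H_j$ is independent of $\mathcal F_j$, and its coordinates have variance $\vartheta_j=\vartheta(16^j)\asymp4^{-j}$. Let $\varepsilon\le2^{-j}$ and $L=\int_Qg_\varepsilon(H(u))\,du\le W^\varepsilon$. Then
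$$\mathbb E[L\mid\mathcal F_j]=\int_Q(\vartheta_j+\varepsilon^2)^{-m/2}\exp\Bigl(-\frac{\|\bar H_j(u)\|^2}{2(\vartheta_j+\varepsilon^2)}\Bigr)du\ge c\,2^{-jm}.$$
Bounding the conditional density of $(H(u),H(v))$ by its maximum and using Lemma A.1(ii),
$$\mathbb E[L^2\mid\mathcal F_j]\le C\iint_{Q\times Q}\bigl(4^{-j}\|u-v\|\bigr)^{-m/2}du\,dv\le C\,4^{-jm}.$$
The Paley–Zygmund inequality gives $\mathbb P(W^\varepsilon\ge c2^{-jm}\mid\mathcal F_j)\ge c'$ on $\mathcal E_j$, with $c,c'>0$ independent of $j$ and $\varepsilon$. Let $\varepsilon\to0$ along a sequence on which $W^\varepsilon\to W_d$ almost surely. This yields $\mathbb P(W_d>0\mid\mathcal F_j)\ge c'$ on $\mathcal E_j$.

**Step 3: Conclusion.** By Lévy's zero–one law, $\mathbb P(W_d>0\mid\mathcal F_j)\to1_{\{W_d>0\}}$ almost surely. By Steps 1 and 2, the limit is almost surely at least $c'$, so it equals one. This proves part 2.

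### A.4 Large dimension

Here $d\to\infty$, and we write $w=w_2$.

**Step 1: The second moment.** Under $du\,dv$, the variable $\rho$ has density $A_m(1-\rho^2)^{m/2-1}$, with $A_m\sim\sqrt{m/2\pi}$. Hence
$$\mathbb EW_d^2=A_m\int_{-1}^1\bigl[(1-\rho^2)(1-r^2)\bigr]^{-1/2}\Bigl(\frac{1-\rho^2}{1-q^2}\Bigr)^{(m-1)/2}d\rho.$$
The first factor is integrable, by the case $m=1$, and tends to $(1-w^2)^{-1/2}$ at zero. The ratio is less than one for $\rho\ne0$, tends to zero at $\pm1$, and equals $1-(1-w^2)\rho^2+O(\rho^4)$. Laplace's method gives $\mathbb EW_d^2\to(1-w^2)^{-1}=e^\gamma$.

**Step 2: Spectral statistics.** Write $G_2(u)=\frac12\sqrt{d-1}\,\langle u,Au\rangle$, where $A$ is a GOE matrix of size $d-1$ with off-diagonal variance $1/(d-1)$. Let $T_k$ be the Chebyshev polynomials, and let $\xi_j$ be the centered version of $j^{-1/2}\operatorname{tr}T_{2j}(A/2)$. By [10], the $\xi_j$ converge jointly to independent standard normal variables.

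The definition of $W_d$ gives $\mathbb E[W_df(A)]=\int\mathbb E[f(A)\mid H(u)=0]\,du$ for bounded $f$. Conditioning on $H(u)=0$ multiplies the covariance of $P_uAu$ by $1-w$ and leaves the other entries unchanged. So, under the measure $W_d\,d\mathbb P$, the spectrum of $A$ is distributed as that of the matrix $A'$ obtained from a GOE matrix $A$ by multiplying the off-diagonal entries of its first row and column by $\sqrt{1-w}$.

At $\lambda=\zeta+1/\zeta$, the Stieltjes transform of the semicircle law equals $\zeta$. The Schur complement formula therefore gives
$$\frac{\det(\lambda-A')}{\det(\lambda-A)}\to\frac{\lambda-(1-w)\zeta}{\lambda-\zeta}=1+w\zeta^2$$
in probability, uniformly for $0<|\zeta|\le1/4$. Take logarithms and compare Taylor coefficients, using $\log(1-s\zeta+\zeta^2)=-2\sum_kT_k(s/2)\zeta^k/k$. We obtain
$$\operatorname{tr}T_{2j}(A'/2)-\operatorname{tr}T_{2j}(A/2)\to(-w)^j.$$
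Thus the change of measure shifts the limit of $\xi_j$ by $\alpha_j=(-w)^j/\sqrt j$, and $\sum\alpha_j^2=\gamma$.

**Step 3: Conclusion.** Let $(W,\xi)$ be a subsequential limit in law of $(W_d,(\xi_j)_j)$. Step 1 gives uniform integrability of $W_d$, so Step 2 implies
$$\mathbb E[W\mid\xi]=\exp\Bigl(\sum_j\alpha_j\xi_j-\gamma/2\Bigr).$$
This variable has second moment $e^\gamma$, while $\mathbb EW^2\le e^\gamma$ by Fatou's lemma. Hence $W=\mathbb E[W\mid\xi]$, which proves part 3. ∎

## B Proof of Theorem 3.2

By Lemma D.5, minimizers outside $\mathcal U$ affect neither the limit law nor the asymptotic moments. Let $M$ count those inside $\mathcal U$. We substitute
$$x=\frac{z_1}{\sqrt n}e+\Bigl(\tau+\frac{z_2}{\sqrt n}\Bigr)u,\qquad dx=\frac{|\mathbb S|}n\Bigl(\tau+\frac{z_2}{\sqrt n}\Bigr)^mdz\,du. \tag{B.1}$$
For fixed $(u,z)$, Fact 2.1 gives $-\sqrt n\,\mu(x)\to\chi(u,z):=\kappa(z_1e-z_2u)$.

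Let $\nu_x$ be as in Lemma D.1 and put $\Lambda_x(dB)=|\det B|\,\nu_x^{\otimes d}(dB)/d!$. To take limits under $\Lambda_x$, we fix signs $\sigma_i$ and realize the rows of $B$ as projections of fixed Gaussian vectors onto $(x-\sigma_ie)^\perp$. Then $B$ is continuous in $x$, and every polynomial in $\|B\|$ has an integrable bound independent of $x$. Matrices with a singular limit contribute nothing, by Lemma D.4 and the factor $|\det B|$.

### B.1 First moment

Let $d\ge2$. Fact 2.2 and Lemma D.1 give
$$\mathbb EM=\frac{n!}{(n-d)!}\int_{\mathcal U}\int\mathbb P\bigl(S_{n-d}(x)\in\Pi(B)\bigr)\,\Lambda_x(dB)\,dx. \tag{B.2}$$
By Lemma D.2, $n^{d/2}$ times this probability tends to $|\Pi(B)|\,\varphi_\Sigma(\chi(u,z))$, where $\Sigma=\operatorname{Cov}Z_{\tau u}=\tau^2(I+2uu^\top)$. By (D.1), it is at most $C(1+\|B\|)^C(1+\|z\|)^{-6}$, so dominated convergence applies. Integration over $z$ removes the $e$ and $u$ coordinates:
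$$\int_{\mathbb R^2}\varphi_\Sigma(\chi(u,z))\,dz=\kappa^{-2}(2\pi\tau^2)^{-m/2}.$$

Since $|\Pi(B)|=|\det B|\prod_i2|\langle b_i,e\rangle|$, the integral form of the Cauchy–Binet formula gives
$$\int|\Pi(B)|\,\Lambda_{\tau u}(dB)=\det\int2|\langle b,e\rangle|\,bb^\top\,\nu_{\tau u}(db).$$
A standard Gaussian vector in $(\tau u-\sigma e)^\perp$ has the form $X(u+\sigma\tau e)/\sqrt{1+\tau^2}+P_ua$, with $X\sim N(0,1)$ independent of $a$. Use $\mathbb E|X|^3=2\mathbb E|X|=2\sqrt{2/\pi}$ and sum over $\sigma$. The last matrix integral becomes
$$\beta P_u+\kappa\,(uu^\top+\tau^2ee^\top),$$
whose determinant is $\beta^m\kappa^2\tau^2$. Altogether,
$$n^{-m/2}\,\mathbb EM\to|\mathbb S|\tau^m\cdot\beta^m\kappa^2\tau^2\cdot\kappa^{-2}(2\pi\tau^2)^{-m/2}=c_d.$$
This proves part 1.

### B.2 Second moment

Let $d\ge3$. We show that
$$n^{-m}\,\mathbb EM^2\to c_d^2\,\mathcal J(1). \tag{B.3}$$
Classify ordered pairs $(x,y)$ of minimizers by the number $k$ of rows that are active at $y$ but not at $x$. By Fact 2.2, the sums of $Z_x$ and of $Z_y$ over the remaining $n-d-k$ rows both have norm at most $R=1+C\sum\|b_i\|^2$, where $b_i$ runs over the $d+k$ active rows. We can therefore apply (D.2), and the factor $R^C$ integrates to a constant.

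We write the bounds for $\langle u_x,u_y\rangle\ge0$ and put $t=\|x-y\|$. Since $Z_{-y}=-Z_y$, they apply to the other pairs with $-y$ in place of $y$.

**Step 1: Disjoint active sets.** By Lemma D.1, the expected number of pairs with $k=d$ is
$$\frac{n!}{(n-2d)!}\iint_{\mathcal U^2}\iint\pi_n\,\Lambda_x(dB)\,\Lambda_y(dB')\,dx\,dy,$$
where
$$\pi_n=\mathbb P\Bigl(S_{n-2d}(x)+\sum_iZ_x(b_i')\in\Pi(B),\ \ S_{n-2d}(y)+\sum_iZ_y(b_i)\in\Pi(B')\Bigr).$$
Apply (B.1) to $x$ and $y$, with coordinates $(u,z)$ and $(v,z')$. For $u\ne\pm v$, Lemmas D.2 and D.3(iii) give
$$n^d\pi_n\to|\Pi(B)|\,|\Pi(B')|\,\varphi_{\operatorname{Cov}(Z_{\tau u},Z_{\tau v})}\bigl(\chi(u,z),\chi(v,z')\bigr).$$
By Lemma A.1(iii), the integral of this density over $(z,z')$ is $\kappa^{-4}(2\pi\tau^2)^{-m}\Gamma_1(u,v)$. So these pairs contribute the right side of (B.3), provided that dominated convergence applies.

To check this, note that (D.2) gives
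$$n^d\pi_n\le CR^C(1+\|z\|)^{-3}\,t^{-(d-3)/2}\bigl(\sqrt t+\|z-z'\|\bigr)^{-3}.$$
This bound decreases in $t$, and $t\ge c\delta$ by (2.1), where $\delta=\|u-v\|$. We may therefore replace $t$ by $\delta$. The integral of the resulting function over $(z,z')$ is $CR^C\delta^{-m/2}$, which is integrable in the remaining variables.

**Step 2: Overlapping active sets.** There are at most $2^dM$ pairs with $k=0$, which is negligible. Let $1\le k\le d-1$. Given the rows active at $x$, the shared rows confine $y$ to one of at most $C$ affine subspaces $E$ of dimension $k$. Apply Lemma D.1 first on $E$ for the $k$ new rows, and then on $\mathbb R^d$ for the rows of $x$. In (D.2), we have
$$D^{-6}\le C(1+\sqrt n\|z_x\|)^{-3}(1+\sqrt n\|z_y\|)^{-3},$$
and the first factor has integral $O(1/n)$ over $\mathcal U$. So the expected number of such pairs is at most
$$Cn^{m/2}\,\sup_{x,E}\ n^k\int_{E\cap\mathcal U}(1+nt)^{-d/2}(1+\sqrt n\|z_y\|)^{-3}\,dy.$$
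It remains to show that the supremum is $o(n^{m/2})$.

Fix $\eta>0$. The region $t\le\eta$ contributes at most
$$C\int_0^{n\eta}(1+s)^{k-1-d/2}ds\le C(1+n\eta)^{m/2}.$$
The region $t>\eta$ contributes at most
$$\eta^{-d/2}n^{k-d/2}\int_{E\cap\mathcal U}(1+\sqrt n\|z_y\|)^{-3}dy.$$
For $k\le d-2$, this is $o(n^{m/2})$. For $k=d-1$, the set $\{\|z_y\|\le h\}$ is covered by $Ch^{-m}$ balls of radius $2h$, so it meets $E$ in measure at most $Ch$. The integral is then $O(n^{-1/2})$, and the contribution is again $o(n^{m/2})$. Letting $\eta\to0$ proves (B.3).

### B.3 The limit law

Define
$$\hat H_n(v)=\frac{P_vS_n(\tau v)}{\tau\sqrt n}\qquad\text{and}\qquad W_n^\varepsilon=\int_{\mathbb S}g_\varepsilon(\hat H_n(v))\,dv.$$
By Lemma A.1(iii) and the central limit theorem, the finite-dimensional laws of $\hat H_n$ converge to those of $H$. Since $g_\varepsilon$ is bounded, Fubini's theorem shows that all moments of $W_n^\varepsilon$ converge to those of $W^\varepsilon$. These variables are bounded by $\varepsilon^{-m}$, so $W_n^\varepsilon\to W^\varepsilon$ in law.

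Next, we bound $\mathbb E[MW_n^\varepsilon]$ from below. It is given by (B.2), with the probability replaced by
$$\int_{\mathbb S}\mathbb E\bigl[1\{S_{n-d}(x)\in\Pi(B)\}\,g_\varepsilon(\hat H_n(v))\bigr]\,dv.$$
The rows of $B$ contribute $O(n^{-1/2})$ to $\hat H_n(v)$. Fix $v\ne\pm u$. Apply Lemma D.2 to $(Z_x,P_vZ_{\tau v})\in\mathbb R^{d+m}$ and to products of $\Pi(B)$ with unit cubes. Sum over the lattice cubes within distance $L\sqrt n$ of the origin, and then let $L\to\infty$. This gives
$$\liminf_n n^{d/2}\,\mathbb E\bigl[1\{S_{n-d}(x)\in\Pi(B)\}\,g_\varepsilon(\hat H_n(v))\bigr]\ge|\Pi(B)|\int_{\mathbb R^m}\varphi\bigl(\chi(u,z),h\bigr)\,g_\varepsilon(h/\tau)\,dh,$$
where $\varphi$ is the centered Gaussian density with the covariance of $(Z_{\tau u},P_vZ_{\tau v})$. The integral over $z$ of the last integral is $\kappa^{-2}(2\pi\tau^2)^{-m/2}$ times
$$\mathbb E[g_\varepsilon(H(v))\mid H(u)=0]=\Gamma_{1+\varepsilon^2}(u,v).$$
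By Fatou's lemma, $\liminf_n n^{-m/2}\,\mathbb E[MW_n^\varepsilon]\ge c_d\,\mathcal J(1+\varepsilon^2)$. Together with (B.3), this yields
$$\limsup_{n\to\infty}\ \mathbb E\Bigl(\frac M{c_dn^{m/2}}-W_n^\varepsilon\Bigr)^2\le\mathcal J(1)-2\mathcal J(1+\varepsilon^2)+\mathcal J\bigl((1+\varepsilon^2)^2\bigr).$$
As $\varepsilon\to0$, the right side vanishes and $W^\varepsilon\to W_d$. Part 2 follows.

Finally, the portmanteau theorem and Proposition 3.1 give $\liminf_n\mathbb P(M>0)\ge\mathbb P(W_d>0)=1$, which is part 3. ∎

## C Proof of Theorem 3.3

Now $\mathbb S=\{\pm u\}$, and $\mathcal U$ consists of two discs. Let $N$ count the minimizers in the disc around $\tau u$. Since $F_n$ is even, Lemma D.5 shows that $M_{2,n}=2N$ with probability tending to one. By Appendix B.1, $\mathbb EN\to\tau^2$. For a minimizer $x$ in this disc, let $N_L(x)$ count the minimizers within distance $L/n$ of $x$, including $x$.

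**Step 1: The minimizers form one cluster.** Two given rows are both active only at $\pm e$ and at one other antipodal pair. So distinct minimizers $x,y$ in the disc have different active sets. Here $\|z_x-z_y\|=t$, and the bound (D.2) is at most $CR^Cn^{-1}(1+\sqrt n\|z_x\|)^{-3}(1+nt)^{-5/2}$. As in Appendix B.2, the expected number of pairs with $t>L/n$ is at most
$$C\sum_{j=1,2}\ \sup_{x,\ \dim E=j}n^j\int_{E\cap\{t>L/n\}}(1+nt)^{-5/2}dy\le CL^{-1/2}.$$
Summing over the minimizers $x$ in the disc, we conclude that, for $k\ge1$,
$$\Bigl|k\,\mathbb P(N=k)-\mathbb E\sum_x1\{N_L(x)=k\}\Bigr|\le CL^{-1/2}. \tag{C.1}$$

**Step 2: The view from a minimizer.** The expectation in (C.1) is given by (B.2) over one disc, with the event $\{N_L(x)=k\}$ inserted. The same domination applies, so we fix $z$ and $B$.

Put $v_\pm=u\pm\tau e$. Under $\Lambda_{\tau u}$, the two rows of $B$ are $X_+v_+$ and $X_-v_-$, where $X_\pm$ are independent with density proportional to $|X|e^{-(1+\tau^2)X^2/2}$.

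Call another row *near* if it is active at $x+h/n$ for some $\|h\|\le L$, and *far* otherwise. Being near depends only on the direction of the row and has probability $O(1/n)$. For $\sigma=\pm$, use the coordinates $X=\langle a,u\rangle$ and $\zeta=-n\langle a,x-\sigma e\rangle/X$. A change of variables shows that the near rows converge to two independent Poisson processes, one for each $\sigma$, with intensity
$$\frac1{2\pi}|X|e^{-(1+\tau^2)X^2/2}\,dX\,d\zeta \tag{C.2}$$
on $|\zeta|\le L\|v_\sigma\|$. In the limit, such a row is active on the line $\langle v_\sigma,h\rangle=\zeta$. Off this line, $Z_{x+h/n}(a)$ tends to $\tau X^2\operatorname{sign}(\langle v_\sigma,h\rangle-\zeta)\,v_\sigma$.

A far row satisfies $Z_{x+h/n}(a)=Z_x(a)+n^{-1}s_x(a)aa^\top h$. The matrix $\mathbb E[s_{\tau u}aa^\top]$ annihilates $u$, because $\mu(\tau u)=0$. Its trace is $2(\frac4\pi\arctan\tau-1)=-2\beta$, so it equals $-2\beta ee^\top$. By Bernstein's inequality, the sum of $n^{-1}s_xaa^\top$ over the far rows is $-2\beta ee^\top+o(1)$ outside an event of probability $o(1/n)$.

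Given the near rows, the far rows are independent and identically distributed. The conditioning changes the mean of $Z_x$ by $O(1/n)$ and does not change its limit law. By Lemma D.2, $n$ times the conditional law of $S_{n-2}(x)$ converges on bounded sets to $\varphi_\Sigma(\chi(u,z))$ times Lebesgue measure. The convergence is uniform over near configurations of bounded size and norm, and the limit is the same as without conditioning. Hence, given $S_{n-2}(x)\in\Pi(B)$, the near rows keep their Poisson limit, and $S_{n-2}(x)$ becomes an independent uniform point of $\Pi(B)$.

The rescaled subdifferential $\frac n2\partial F_n(x+h/n)$ therefore has the limit
$$A_+(\langle v_+,h\rangle)\,v_++A_-(\langle v_-,h\rangle)\,v_--2\beta\langle e,h\rangle e, \tag{C.3}$$
where $A_\pm$ are independent increasing staircases whose value at a jump is the whole vertical segment. By (C.2), the horizontal segments are exponential with mean $\pi(1+\tau^2)$. The vertical segments away from zero have length $2\tau X^2$, which is exponential with mean $\pi\beta$.

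The segment $A_\pm(0)$ comes from $B$, and $0$ lies at a uniform position in it. The weight $|\Pi(B)|\propto X_+^2X_-^2$ biases this segment by its length. Its parts above and below $0$ are thus independent exponentials with mean $\pi\beta$. It follows that the inverses $A_\pm^{-1}$ are two-sided compound Poisson processes that vanish at $0$. They have rate $1/(\pi\beta)$ and exponential jumps of mean $\pi(1+\tau^2)$.

Two active lines with the same $\sigma$ meet only at $\sigma e$. So the candidate minimizers in the window are the finitely many intersections of a $+$ line with a $-$ line. In the limit, almost surely none of them lies on $\|h\|=L$ or has $0$ on the boundary of (C.3). Hence $N_L(x)$ converges in law to the number of intersections with $\|h\|\le L$ at which $0$ is interior to (C.3).

**Step 3: Counting.** This condition asks for interior points $s_\pm$ of $A_\pm(\langle v_\pm,h\rangle)$ with $s_+v_++s_-v_-=2\beta\langle e,h\rangle e$. Equivalently, $s_+=-s_-=s$ and $\langle e,h\rangle=\tau s/\beta$. Since $v_+-v_-=2\tau e$, the minimizers correspond to the zeros of
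$$\Xi(s)=A_+^{-1}(s)-A_-^{-1}(-s)-2\tau^2s/\beta$$
at which $\Xi$ is continuous.

The process $\Xi$ descends linearly, makes upward jumps at rate $1/(\pi\tau^2)$ per unit of descent, and has exponential jumps of mean $\pi(1+\tau^2)$. In particular, it drifts to $+\infty$. After each zero, it eventually jumps back over $0$, and by lack of memory the overshoot has the law of a full jump.

Call a jump the child of an earlier one if it occurs while $\Xi$ is descending through the height added by the earlier one. This defines a Galton–Watson tree with geometric offspring of mean $(1+\tau^2)/\tau^2=1/\theta$. The process returns to $0$ exactly when the tree of the overshoot is finite, which has probability $\theta$. So the number of positive zeros equals $j$ with probability $(1-\theta)\theta^j$. The number of negative zeros is an independent copy, as one sees by considering $-\Xi(-s)$.

Letting $n\to\infty$ and then $L\to\infty$ in (C.1), we obtain
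$$k\,\mathbb P(N=k)\to\tau^2\,k(1-\theta)^2\theta^{k-1}=k(1-\theta)\theta^k\qquad\text{for }k\ge1.$$
Since $\mathbb EN$ is bounded, $N$ is tight, and the case $k=0$ follows. ∎

## D Probabilistic tools

### D.1 Two known results

The first lemma is the weighted Kac–Rice formula [2, Theorem 6.4], in the Borel form of [17, Appendix D.3]. It is applied to the affine fields $x\mapsto(\langle b_i,x-\sigma_ie\rangle)_i$ and summed over the signs $\sigma_i$.

**Lemma D.1.** *For $x\in\mathcal U$, let $\nu_x$ be the sum over $\sigma=\pm1$ of the standard Gaussian law on $(x-\sigma e)^\perp$, weighted by $(\sqrt{2\pi}\,\|x-\sigma e\|)^{-1}$. Let $E$ be an affine subspace of dimension $k\ge1$, and let $B$ have $k$ independent standard Gaussian rows. For every Borel function $f\ge0$,*
$$\mathbb E\sum_xf(x,B)=\int_{E\cap\mathcal U}\int f(x,B)\,J_E(B)\,\nu_x^{\otimes k}(dB)\,dx.$$
*The sum runs over the points of $E\cap\mathcal U$ at which all rows of $B$ are active, and $J_E(B)$ is the absolute determinant of $B$ restricted to the direction space of $E$.*

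Call a random vector $Y$ *nonlattice* if $|\mathbb Ee^{i\langle\xi,Y\rangle}|<1$ for all $\xi\ne0$. Its covariance is then positive definite. The second lemma is the local limit theorem [3, Theorem 1] after standardization; see also [17, Appendix D.4].

**Lemma D.2.** *Let $Y_n\in\mathbb R^l$ have bounded third moments and converge in law to a nonlattice vector $Y$. Let $T_n$ be a sum of $n-O(1)$ independent copies of $Y_n$, and let $Q_n\to Q$ be matrices with $Q$ invertible. Then, uniformly in $y\in\mathbb R^l$,*
$$n^{l/2}\,\mathbb P\bigl(T_n\in y+Q_n(-1,1)^l\bigr)=2^l|\det Q|\,\varphi_{\operatorname{Cov}Y}\Bigl(\frac{y-\mathbb ET_n}{\sqrt n}\Bigr)+o(1).$$

### D.2 Estimates in the tube

The next two lemmas extend estimates of [17, Appendix E] to all $d\ge2$ and to the fixed tube. In both, $x,y\in\mathcal U$ are distinct, $t=\|x-y\|$, and $V=Z_y-Z_x$.

**Lemma D.3.** *If $r_0$ is small enough, the following hold.*

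*(i) $\|\mu(x)\|\ge c\|z_x\|$ and $\|\mu(y)-\mu(x)\|\ge c\|z_y-z_x\|-Ct\|z_x\|$.*

*(ii) $\mathbb E\|V\|^j\le C_jt$ for every $j\ge1$, and $\mathbb E[\|Z_x\|\|V\|]\le Ct$.*

*(iii) $Z_x$ is nonlattice, and so is $(Z_x,Z_y)$ when $u_x\ne\pm u_y$.*

*(iv) If $\langle u_x,u_y\rangle\ge0$ and $\|z_x-z_y\|\le t/2$, then $\operatorname{Cov}(Z_x,V/\sqrt t)\succeq cI$.*

*Proof.* (i) By symmetry, $\mu(x)=\bar\mu_1(z_x)e+\bar\mu_2(z_x)u_x$. By Fact 2.1, the map $\bar\mu$ is $C^1$, vanishes at $0$, and has derivative $\kappa\operatorname{diag}(-1,1)$ there. So it is bi-Lipschitz near $0$, which gives the first bound. For the second, compare $\mu(x)$ and $\mu(y)$ with the value of $\mu$ at the point with coordinates $(u_y,z_x)$.

(ii) We have $\|Z_x\|\le C\|a\|^2$ and $\|V\|\le C\|a\|^2(t+1\{s_x\ne s_y\})$. If $s_x\ne s_y$, then $a^\perp$ separates $x-\sigma e$ from $y-\sigma e$ for some $\sigma$. This event has probability at most $Ct$ and is independent of $\|a\|$.

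(iii) If $u_x\ne\pm u_y$, then $e,x,y$ are linearly independent. So each of $s_x=s_y$ and $s_x=-s_y$ holds on a nonempty open set of vectors $a$. Suppose that $\langle\xi,Z_x\rangle+\langle\eta,Z_y\rangle=0$ almost surely. Then both polynomials $\langle a,x\rangle\langle a,\xi\rangle\pm\langle a,y\rangle\langle a,\eta\rangle$ vanish, so $\xi=\eta=0$.

Every nontrivial combination is thus $\|a\|^2$ times an independent variable that is not almost surely zero. Its law has an absolutely continuous component, which proves the claim. The same argument applies to $Z_x$ alone.

(iv) Otherwise, there are admissible pairs $(x_k,y_k)$ and unit vectors $(\xi_k,\eta_k)$ with
$$\operatorname{Var}\bigl(\langle\xi_k,Z_{x_k}\rangle+t_k^{-1/2}\langle\eta_k,V_k\rangle\bigr)\to0.$$
Pass to a subsequence on which $x_k,y_k,\xi_k,\eta_k$ and $h_k=(y_k-x_k)/t_k$ converge to $x,y,\xi,\eta,h$. If $x\ne y$, then $u_x\ne\pm u_y$ by the hypotheses and (2.1). This contradicts (iii), since $x\mapsto Z_x$ is continuous in $L^2$ by (ii).

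So $t_k\to0$. By (ii), the covariance of the two terms and the mean of the second are $O(\sqrt{t_k})$. Hence $\xi=0$, $\|\eta\|=1$, and $\mathbb E\langle\eta_k,V_k\rangle^2=o(t_k)$.

The projection of $h$ onto $\operatorname{span}(e,x)$ has norm $\lim\|z_{x_k}-z_{y_k}\|/t_k\le1/2$. Choose $\sigma$ so that $\eta$ is not parallel to $x-\sigma e$. Then none of $e,h,\eta$ is parallel to $x-\sigma e$, so some $a_0\perp x-\sigma e$ is orthogonal to none of them. Note that $\langle a_0,x+\sigma e\rangle=2\langle a_0,x\rangle\ne0$.

In a small fixed ball around $a_0$, consider the vectors $a$ for which
$$\langle a,x_k-\sigma e\rangle\qquad\text{and}\qquad\langle a,x_k-\sigma e\rangle+t_k\langle a,h_k\rangle$$
have opposite signs. They form a set of Gaussian measure at least a constant times $t_k$. On this set $s_{y_k}=-s_{x_k}$, so $|\langle\eta_k,V_k\rangle|=|\langle a,x_k+y_k\rangle\langle a,\eta_k\rangle|$ is bounded below. This contradicts $\mathbb E\langle\eta_k,V_k\rangle^2=o(t_k)$. ∎

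**Lemma D.4.** *Let $n/2\le N\le n$, $R\ge1$, and $\langle u_x,u_y\rangle\ge0$. Put $D=1+\sqrt n\|z_x\|+\sqrt{n/t}\,\|z_x-z_y\|$. Then*
$$\mathbb P(\|S_N(x)\|\le R)\le CR^Cn^{-d/2}(1+\sqrt n\|z_x\|)^{-6}, \tag{D.1}$$
$$\mathbb P(\|S_N(x)\|\le R,\ \|S_N(y)\|\le R)\le CR^Cn^{-d/2}(1+nt)^{-d/2}D^{-6}. \tag{D.2}$$

*Proof.* Split the $N$ rows into two groups of nearly equal size.

*Anticoncentration.* Esseen's inequality bounds the probability that a random vector lies in a unit ball by a constant times the integral of the modulus of its characteristic function over a fixed small ball. For a real variable $U$, symmetrization gives $|\mathbb Ee^{iU}|^2\le1-\operatorname{Var}U+C\,\mathbb E|U|^3$.

By Lemma D.3 and compactness, $\operatorname{Cov}Z_x\succeq cI$ on $\mathcal U$. So the characteristic function of $Z_x$ has modulus at most $e^{-c\|\xi\|^2}$ for small $\xi$. The sum of $Z_x$ over one group therefore lies in any given ball of radius $3R$ with probability at most $CR^dn^{-d/2}$.

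If $\|z_x-z_y\|\le t/2$, then parts (ii) and (iv) of Lemma D.3 bound the characteristic function of $(Z_x,V)$ by $e^{-c(\|\xi\|^2+t\|\eta\|^2)}$ for small $(\xi,\eta)$. The corresponding probability for $(Z_x,V)$ is then at most $CR^{2d}n^{-d}t^{-d/2}$.

*Deviations.* Suppose that $nt\ge1$, and put $Y=(Z_x,V/\sqrt t)$ and $K=d+6$. By Lemma D.3(ii), $\mathbb E\|Y\|^2\le C$ and $\mathbb E\|Y\|^K\le Cn^{K/2-1}$. By the inequalities of Rosenthal and Markov, the sum of $Y$ over one group deviates from its mean by $s\sqrt n$ with probability at most $Cs^{-K}$.

Lemma D.3(i) gives $\sqrt n\|\mathbb EY\|\ge c(D-1)$. On the event in (D.2), the full sum of $Y$ has norm at most $3R\sqrt n$. So, if $D\ge C'R$ for a large constant $C'$, one of the two groups deviates by at least $cD\sqrt n$, which has probability at most $CD^{-K}$. Condition on that group and apply anticoncentration to the other. If $D<C'R$, use anticoncentration alone.

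In either case, the probability in (D.2) is at most
$$CR^CD^{-d-6}\cdot\begin{cases}n^{-d}t^{-d/2},&\|z_x-z_y\|\le t/2,\\ n^{-d/2},&\|z_x-z_y\|>t/2.\end{cases}$$
In the second line $D\ge\sqrt{nt}/2$, so both lines give (D.2).

The same argument with $Y=Z_x$ proves (D.1). Finally, if $nt<1$, then $D\le2+\sqrt n\|z_x\|$, and (D.2) follows from (D.1). ∎

### D.3 Minimizers outside the tube

**Lemma D.5.** *Almost surely $M_{d,n}\le2^d\binom nd$. The probability that some sharp spurious minimizer lies outside $\mathcal U$ is at most $Ce^{-cn}$.*

*Proof.* We first show that $\|\mu(x)\|\ge c\|x\|$ for all $x\notin\mathcal U\cup\{\pm e\}$. Near $0$, we have $\mu(x)=-x+o(\|x\|)$. Near $e$, weak convexity gives
$$0=F(e)\ge F(x)+\langle\nabla F(x),e-x\rangle-\|x-e\|^2,$$
so $\|\nabla F(x)\|\ge2/\pi-\|x-e\|$. The same holds near $-e$. For large $x$, we have $\langle\mu(x),x\rangle\ge F(x)-1\ge\|x\|^2-2$. On the remaining set, the bound follows from Fact 2.1 and compactness.

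By Fact 2.2, each minimizer is one of at most $2^d\binom nd$ points, determined by an index set $I$ of size $d$ and the signs in $\langle a_i,x\rangle=\pm\langle a_i,e\rangle$ for $i\in I$. These points are almost surely nonzero. Condition on the rows in $I$, and let $x\notin\mathcal U\cup\{\pm e\}$ be such a point. If it is a minimizer, then
$$\Bigl\|\sum_{i\notin I}\frac{Z_x(a_i)}{\|x\|}\Bigr\|\le\sum_{i\in I}\|a_i\|^2.$$
The summands on the left are independent, are bounded by $\|a_i\|^2$, and have a common mean of norm at least $c$. By Bernstein's inequality, the left side is at least $cn/2$ except with exponentially small probability. The right side reaches $cn/2$ with exponentially small probability. A union bound over the candidates completes the proof. ∎
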